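# Sharp Asymptotic Landing Accuracy for Entry Vehicles with Input Saturation, Uncertain Lift and Small Drag Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the best worst-case landing accuracy of a bank-modulated entry vehicle, to leading order in the size $\varepsilon$ of the drag-model and sensor errors. The setting is the nonlinear longitudinal dynamics with a known initial state, a compact flight corridor and a saturated command. The lift has gain and bias errors that are Lipschitz in time and need not be small. For generic corridor and lift limits, the least downrange error that any causal law can guarantee is $(\Gamma_1+o(1))\varepsilon$ if only drag is measured, and $(\Gamma_2+o(1))\varepsilon^2$ if the state is measured. Each constant is the infimum of an explicit expression over nominal trajectories. The drag-only limit is approached by tracking one fixed drag profile with a linear law that has integral action. The underlying upper and lower bounds are proved for a general class of nonlinear plants of relative degree two.

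## 1. Introduction

Entry guidance has long been divided between two approaches. One stores a drag profile and tracks it, as the Shuttle did [1]. The other predicts the landing point on board and corrects the bank angle [2]. The two are usually compared by simulation, which cannot show whether a remaining error is the fault of the law or is unavoidable.

A line of work has tried to reduce the information that drag tracking needs. The drag rate is hard to measure, and its usual substitute, the altitude rate, is also unreliable. A sliding mode observer supplies it in [3], and a high-gain observer in [4]. Yan, He and Wei [5], whose paper is our starting point, add the integral of the drag error and treat saturation with the Nussbaum device of [6]. Their theorem concerns the drag error. Downrange and altitude errors, which are the purpose of the design, are assessed by a Monte Carlo study. It remains to be decided how accurately one can land from drag alone, and whether tracking is the right way to do it.

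The closest results optimize within a chosen family of laws. Ridderhof, Tsiotras and Johnson [7] optimize linear gains for a stochastic model linearized about a given reference. Desensitized guidance [8] penalizes the sensitivity of the final state to finitely many parameters. For uncertain second-order plants, the PID gains that achieve global regulation are studied in [9,10]. To our knowledge, no lower bound on landing error has been proved for all laws on the nonlinear entry model, and no entry law has been shown to attain such a bound.

This paper provides both, for a known initial state, Lipschitz lift errors of fixed size, and drag errors of size $\varepsilon\to0$. First, we compute a dispersion that no drag-only law can avoid, however it estimates, adapts or replans (Theorem 2). Second, along a reference with Lipschitz input and strict margins, a linear tracking law comes arbitrarily close to this dispersion, simultaneously for downrange, altitude and other terminal quantities (Theorem 1). Third, we find the corresponding limit when the state is measured (Theorem 3). Theorem 4 combines these into exact asymptotics for generic missions.

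Several ingredients are classical. Following a path that the weakest actuator can fly is an idea from differential games [11]. Lower bounds from indistinguishable data are standard in optimal recovery [12]. Our multipliers eliminate the input in the manner of Goh [13], and we freeze slowly varying coefficients as in [14]. The linear end game behind Theorem 3 is of the type solved by Gutman [15]. The new point is that these bounds match on the nonlinear model with saturation and large lift uncertainty.

Section 2 gives a preliminary lemma, and Section 3 formulates the problem. Section 4 constructs the laws and proves the lower bounds. Section 5 derives the landing accuracy limits, and Section 6 concludes.

## 2. Preliminary

**Definition 1.** For a stable proper rational function $Q(\varsigma)$, let $\|Q\|$ be the total variation of its impulse response. If $Q$ is strictly proper, this is the $L^1$ norm of that response.

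The next lemma gives a loop around a double integrator that has integral action and almost no peak amplification.

**Lemma 1.** *Let $c,\theta>0$ satisfy $\Theta:=\theta(4c+6/c)<1$. Then*
$$\chi_c(\varsigma)=\varsigma^3(1+\theta\varsigma)^2+c(\varsigma+\theta)^2$$
*is Hurwitz, and the impulse response $h_c$ of $\mathcal T_c=c(\varsigma+\theta)^2/\chi_c$ satisfies $\|h_c\|_{L^1}\le(1-\Theta)^{-1}$.*

The proof is in the Appendix.

## 3. Model Derivation

The longitudinal motion over a non-rotating planet is [5]
$$\dot r=v\sin\gamma,\quad \dot v=-D-g\sin\gamma,\quad \dot\gamma=\frac{wD}{v}-\Big(\frac gv-\frac vr\Big)\cos\gamma,\quad \dot s=\frac{r_0v\cos\gamma}{r}. \tag{1}$$
Here $r$ is the radius, $r_0$ the reference radius, $v$ the speed, $\gamma$ the flight path angle, $s$ the range flown, and $g=\mu/r^2$. The input $w$ is the vertical lift-to-drag ratio. The drag acceleration $D$ and its measurement $y$ are
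$$D=k_Dv^2e^{-(r-r_0)/h_s}e^{\eta(t)},\qquad y=\ln D+n(t),\qquad |\eta|\le\varepsilon,\quad |n|\le\nu\varepsilon, \tag{2}$$
with constants $k_D,h_s>0$ and $\nu\ge0$. The function $\eta$ collects the errors in density, mass and drag coefficient, and $n$ is the sensor error. Both are only assumed measurable.

With bank angle $\sigma$ and command $u=\cos\sigma\in[-1,1]$, the lift is
$$w=a(t)u+b(t),\qquad |a-\lambda|+|b|\le\beta,\qquad a,b\ \text{are } M\text{-Lipschitz}. \tag{3}$$
The nominal lift-to-drag ratio is $\lambda$. The constants $\beta\in(0,\lambda)$ and $M>0$ are arbitrary and do not shrink with $\varepsilon$. Always $|w|\le\lambda+\beta$, and the guaranteed authority is $\bar w=\lambda-\beta$, since $a-|b|\ge\bar w$.

We treat the more general plant
$$\dot\xi=f(x,d),\qquad \dot\gamma=f_0(x,d)+g_0(x,d)w,\qquad y=q(\xi,d), \tag{4}$$
with $w$ given by (3). The state $x=(\xi,\gamma)$ lies in an open set $\mathcal O$, the variables $\gamma$ and $y$ are scalar, and all functions are smooth. The initial state is fixed and known. The disturbance $d$ is measurable with values in $\varepsilon\mathcal D$, where $\mathcal D$ is compact, convex and symmetric. For a row vector $l$, put $|l|_*=\max_{d\in\mathcal D}ld$.

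The *terminal time* $T$ is the first zero of a smooth function $\psi(\xi)$ that is positive initially. A solution is *safe* if $T\le T_{\max}$ and $x([0,T])$ lies in a given compact corridor $K\subset\mathcal O$. The following is assumed throughout.

**Assumption 1.** At $d=0$, we have $G:=-g_0\,q_\xi f_\gamma>0$ on $K$, and $\psi_\xi f<0$ on $K\cap\{\psi=0\}$.

Thus the relative degree is two and the terminal surface is crossed transversally. Both inequalities persist on a compact neighborhood of $K$. Fix $t_1>0$ so that every continuation of a safe solution stays in that neighborhood until $T+2t_1$.

**Definition 2.** An *output law* is a causal map from $y(\cdot)$ to a measurable $u(\cdot)$ with $|u|\le1$. A *state law* may also use $x(\cdot)$. Laws may depend on $\varepsilon$ and on all problem data. For each admissible $(a,b,d)$, the closed loop must have a solution that is unique on every initial interval and continues while $x$ stays in a compact subset of $\mathcal O$. This solution is a *flight*. A law $\pi$ is *safe* if all its flights are. For smooth $\Phi(\xi)$, let $S(\pi,\Phi)$ be the set of terminal values of $\Phi$ over these flights.

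**Definition 3.** A *nominal solution* $R$ is a safe solution of (4) with $d=0$ and measurable input $|w|\le\lambda+\beta$. Its terminal value of $\Phi$ is written $\Phi(R)$. It is a *reference* if $|w|\le\bar w$. A reference is *strict* if $\|w\|_\infty<\bar w$, $T<T_{\max}$ and $x([0,T])\subset\operatorname{int}K$.

Fix a nominal solution $R$ and a smooth $\Phi$, and evaluate all derivatives along $R$. At the terminal point put
$$\ell=\Phi_\xi-\frac{\Phi_\xi f}{\psi_\xi f}\psi_\xi,\qquad k_T=\frac{\ell f_\gamma}{q_\xi f_\gamma},\qquad A=|\ell f_d|_*,\qquad B=g_0\,\ell f_\gamma. \tag{5}$$
Define a row vector $p(t)$ and a scalar $k(t)$ by the linear equation
$$\dot p=-pf_\xi+kq_\xi,\qquad k=\frac{p\,(f_\xi f_\gamma-\frac{d}{dt}f_\gamma)}{q_\xi f_\gamma},\qquad p(T)=\ell-k_Tq_\xi. \tag{6}$$
The product $pf_\gamma$ vanishes at $T$ and has zero derivative, so
$$pf_\gamma\equiv0. \tag{7}$$
The two accuracy constants of $R$ are
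$$C_1(R,\Phi)=|k_T|\,|q_d(T)|_*+\int_0^T|pf_d-kq_d|_*\,dt,\qquad C_2(R,\Phi)=\sup_{\tau\ge0}\Big(A\tau-\tfrac12\bar w|B|\tau^2\Big). \tag{8}$$
If $B\neq0$, then $C_2=A^2/(2\bar w|B|)$.

The following expansion does not involve the difference of the inputs, which may be large.

**Lemma 2.** *Let $R$ be a nominal solution with state $x^*$, output $y^*$ and terminal time $T$. Let $x$ solve (4) on $[0,T+t_1]$ with $|w|\le\lambda+\beta$ and $d\in\varepsilon\mathcal D$. Put*
$$\Delta=x-x^*,\quad e=y-y^*,\quad z=q(\xi,0)-y^*,\quad \Delta_T=\varepsilon+\sup_{[T/2,\,T+t_1]}|\Delta|.$$
*If $\varepsilon+\|\Delta\|_\infty$ is small, then $x$ has a terminal time $T'=T+O(\Delta_T)$, and*
$$\Phi(\xi(T'))-\Phi(R)=k_Tz(T)+\int_0^T\big[ke+(pf_d-kq_d)d\big]dt+O\Big(\Delta_T^2+\int_0^T|\Delta|^2dt\Big). \tag{9}$$
*The smallness threshold and the constants are uniform in $R$.*

*Proof.* By Assumption 1 and compactness, there is $\alpha>0$ such that $\dot\psi\le-\alpha$ along nominal solutions whenever $0\le\psi\le\alpha$. Hence $\psi(\xi^*(t))\ge\alpha\min(1,T-t)$ for $t\le T$. So $\psi(\xi)$ can first vanish only near $T$, where it decreases at a rate bounded below. Near $T$,
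$$\xi(t)-\xi^*(T)=\Delta\xi(T)+(t-T)f+O(\Delta_T^2+|t-T|^2).$$
Solving $\psi=0$ gives $T'-T=-\psi_\xi\Delta\xi(T)/(\psi_\xi f)+O(\Delta_T^2)$. The left side of (9) is therefore $\ell\,\Delta\xi(T)+O(\Delta_T^2)$.

Up to $O(|\Delta|^2+\varepsilon^2)$, Taylor's formula gives $\Delta\dot\xi=f_\xi\Delta\xi+f_\gamma\Delta\gamma+f_dd$ and $e=q_\xi\Delta\xi+q_dd$. By (6) and (7),
$$\frac{d}{dt}(p\,\Delta\xi)=ke+(pf_d-kq_d)d+O(|\Delta|^2+\varepsilon^2).$$
Integrate from $\Delta(0)=0$, and use $\ell=p(T)+k_Tq_\xi$ and $q_\xi\Delta\xi(T)=z(T)+O(\Delta_T^2)$. ∎

A *test function* is a smooth map $\varphi:[0,\infty)\to\mathcal D$ that vanishes near $t=0$. Put
$$L_R(\varphi)=-k_Tq_d(T)\varphi(T)+\int_0^T(pf_d-kq_d)\varphi\,dt .$$
We write $R_j\to R$ if the terminal times converge, the states converge uniformly, and the inputs converge weakly\* in $L^\infty$.

**Lemma 3.** *Every sequence of nominal solutions has a subsequence converging to a nominal solution. If $R_j\to R$, then $L_{R_j}(\varphi)\to L_R(\varphi)$ for every $\Phi$ and $\varphi$. If the inputs also converge in $L^1$, then $C_1(R_j,\Phi)\to C_1(R,\Phi)$. Finally, $C_1(R,\Phi)=\sup_\varphi L_R(\varphi)$.*

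*Proof.* Weak\* compactness and the Arzelà–Ascoli theorem give a convergent subsequence, with $T_j\to T$. The limit solves (4), because (4) is affine in $w$. On $[0,T]$ it lies in $K$ and has $\psi\ge0$, with equality at $T$. Transversality excludes an earlier zero.

The coefficients of (6) are also bounded and affine in $w$. The same compactness argument and uniqueness give $p_j\to p$ uniformly. Then $k_j\to k$ weakly\*, and in $L^1$ if the inputs converge in $L^1$. This proves both convergence claims.

Clearly $L_R(\varphi)\le C_1$. For the converse, mollify a measurable $\mathcal D$-valued maximizer of the integrand. Then interpolate smoothly to $0$ near $t=0$, and to a maximizer of the terminal term near $t=T$. The values stay in $\mathcal D$ by convexity, and the loss can be made arbitrarily small. ∎

## 4. Guidance Law Design

Let $y^*$ be the output of a reference, continued slightly beyond $T$ with constant input and arbitrarily thereafter. Let $e=y-y^*$. For the entry vehicle, $e$ is the measured logarithmic drag error. Put $\omega=\varepsilon^{-2/5}$ and introduce the filter
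$$\dot e_0=e_1,\qquad \dot e_1=e_2,\qquad \dot e_2=\frac{\omega^2}{\theta^2}(e-e_1)-\frac{2\omega}{\theta}e_2, \tag{10}$$
started from zero. The signal $e_2$ equals the rate estimate of a linear high-gain observer [16] with a double pole. The command is
$$u=\operatorname{sat}(u_c),\qquad u_c=\omega e_2+2\theta\omega^2e_1+\theta^2\omega^3e_0, \tag{11}$$
where $\operatorname{sat}$ clips to $[-1,1]$.

**Theorem 1.** *Let $R$ be a strict reference with Lipschitz input, and let $\delta>0$. There is $\theta>0$ such that, for all small $\varepsilon$, the law (10)–(11) is safe and does not saturate up to the terminal time. For every smooth $\Phi$, uniformly over its flights,*
$$|\Phi(\xi(T'))-\Phi(R)|\le(1+\delta)\,C_1(R,\Phi)\,\varepsilon+O(\varepsilon^{6/5}), \tag{12}$$
*where $T'$ is the terminal time of the flight.*

*Proof.* Let $w^*$ be the input of $R$, and put
$$u^\circ=\frac{w^*-b}{a},\qquad c(t)=a(t)\,G(x^*(t)).$$
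Both functions are Lipschitz uniformly in $(a,b)$, and $c$ takes values in a fixed interval $[c_-,c_+]\subset(0,\infty)$. Since $a-|b|\ge\bar w$,
$$|u^\circ|\le\bar u:=1-\frac{\bar w-\|w^*\|_\infty}{\lambda+\beta}<1.$$
Decrease $\delta$ so that $(1+\delta)\bar u<1$. By Lemma 1, choose $\theta$ so that $\chi_c$ is Hurwitz and $\|h_c\|_{L^1}\le1+\delta$ for all $c\in[c_-,c_+]$.

*Step 1: error equations.* Use the notation of Lemma 2, and put
$$P(x)=q_\xi(\xi,0)f(x,0),\qquad z_2=P(x)-P(x^*),\qquad \zeta=q(\xi,d)-q(\xi,0).$$
Then $e=z+\zeta$ and $\zeta=O(\varepsilon)$. Fix a thin tube around $x^*$ in which $P_\gamma$ is bounded away from zero. Let $[0,t_*]\subset[0,T+t_1]$ be the maximal interval on which $x$ stays in this tube and $|u_c|\le1$. There $|\Delta\gamma|=O(|z_2|+|\Delta\xi|)$, so Gronwall's inequality for $\Delta\xi$ gives
$$|\Delta(t)|=O\Big(\varepsilon+|z_2(t)|+\int_0^t|z_2|\Big). \tag{13}$$
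Since $P_\gamma g_0=-G$ and $w-w^*=a(u_c-u^\circ)$, we also have
$$\dot z=z_2+O(\varepsilon),\qquad \dot z_2=-c\,(u_c-u^\circ)+O(|\Delta|+\varepsilon).$$

Set $X=(\omega^2z,\ \omega z_2,\ \omega^3e_0,\ \omega^2e_1,\ \omega e_2)$ and $\bar X=\max_{[0,t_*]}|X|$. Let a prime denote $\omega^{-1}d/dt$. By (13) and $\omega\varepsilon\le\omega^{-1}$, up to an error $O((1+\bar X)/\omega)$ we have
$$\begin{aligned}
&X_1'=X_2,\qquad X_2'=-c\,(u_c-u^\circ),\qquad X_3'=X_4,\qquad X_4'=X_5,\\
&X_5'=\theta^{-2}(X_1+\omega^2\zeta-X_4)-2\theta^{-1}X_5 .
\end{aligned} \tag{14}$$
Here $u_c=X_5+2\theta X_4+\theta^2X_3$ and $X(0)=0$.

*Step 2: freezing the coefficients.* For constant $c$, system (14) has characteristic polynomial $\chi_c/\theta^2$. Its transition matrix over a time $t$ is thus $O(e^{-\alpha\omega t})$, with $\alpha>0$ uniform on $[c_-,c_+]$. The transfer function from $u^\circ$ to $u_c$ is $\mathcal T_c$, and that from $\omega^2\zeta$ to $X_1$ is $-\mathcal T_c$. For constant $u^\circ$ and $\zeta=0$, the equilibrium is $(0,0,u^\circ/\theta^2,0,0)$.

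Fix $t\le t_*$, and replace $c$ and $u^\circ$ on $[0,t]$ by their values at $t$. At time $t'\le t$, the total error in (14) is now $O\big((1+\bar X)(t-t'+\omega^{-1})\big)$. By variation of constants, its contribution to $X(t)$ is $O((1+\bar X)/\omega)$. The responses to $u^\circ(t)$ and $\omega^2\zeta$ are $O(1)$ and $O(\omega^2\varepsilon)$. Hence $\bar X=O(1)+O(\bar X/\omega)$, so $\bar X=O(1)$ for small $\varepsilon$. The same representation gives
$$|u_c(t)|\le(1+\delta)\bar u+O(\varepsilon^{1/5}), \tag{15}$$
$$z_2(t)=O(\omega^{-1}e^{-\alpha\omega t}+\omega\varepsilon+\omega^{-2}), \tag{16}$$
$$z(t)=-\int_0^{\omega t}h_{c(t)}(\tau)\,\zeta(t-\tau/\omega)\,d\tau+O(\omega^{-2}e^{-\alpha\omega t}+\omega^{-3}). \tag{17}$$
From (13) and (16),
$$|\Delta(t)|=O(\varepsilon^{2/5}e^{-\alpha\omega t}+\varepsilon^{3/5}). \tag{18}$$
For small $\varepsilon$, (15) and (18) keep both conditions defining $t_*$ strict. Hence $t_*=T+t_1$ and the command does not saturate. Since $R$ is strict, (18) and Lemma 2 show that the flight is safe.

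*Step 3: the terminal error.* By (18), the remainder in (9) is $O(\varepsilon^{6/5})$. Integrating (10) gives
$$\int_0^te=e_0+\frac{2\theta}{\omega}e_1+\frac{\theta^2}{\omega^2}e_2=O(\omega^{-3})=O(\varepsilon^{6/5}). \tag{19}$$
The function $k$ is Lipschitz because $w^*$ is. Integration by parts therefore gives $\int_0^Tke\,dt=O(\varepsilon^{6/5})$.

Next, $|\zeta(T-\tau/\omega)|\le\varepsilon|q_d(T)|_*+O(\varepsilon(1+\tau)/\omega)$. By (17),
$$|z(T)|\le(1+\delta)\,\varepsilon\,|q_d(T)|_*+O(\varepsilon^{6/5}).$$
The remaining integral in (9) is at most $\varepsilon\int_0^T|pf_d-kq_d|_*dt$ in absolute value. Adding these bounds proves (12). ∎

**Remark 1.** The bandwidth satisfies $\omega^{-3}\ll\varepsilon\ll\omega^{-2}$. The first inequality makes the lift errors negligible, and the second keeps rough disturbances from saturating the command. A density jump changes the drag error by order $\varepsilon$ under any law. The integral term, also used in [5], keeps the *accumulated* error (19) of smaller order, and this is what landing accuracy requires.

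We next show that no output law does better. The laws are not assumed to be linear, continuous, or close to any prescribed trajectory.

**Theorem 2.** *Let $\varepsilon_j\to0$, and let $\pi_j$ be a safe output law for $\varepsilon_j$. There are a subsequence and a reference $R$ such that, for every smooth $\Phi$,*
$$\operatorname{dist}\big(\Phi(R),S(\pi_j,\Phi)\big)\to0,\qquad \liminf_{j}\frac{\operatorname{diam}S(\pi_j,\Phi)}{2\varepsilon_j}\ge C_1(R,\Phi).$$

*Proof.* Run $\pi_j$ with $a\equiv a_j:=\bar w+\sqrt{\varepsilon_j}$, $b=0$ and $d=0$, which is admissible for large $j$. The flight is a nominal solution $R_j$ with state $x_j$, output $y_j$, command $u_j$, input $w_j=a_ju_j$ and terminal time $T_j$. By Lemma 3, a subsequence converges to some $R$. Since $|w_j|\le a_j\to\bar w$, the limit is a reference. Also $\Phi(R_j)\to\Phi(R)$, which is the first claim.

Fix a test function $\varphi$, and let $d=\varepsilon'\varphi$ with $\varepsilon'=\pm\varepsilon_j$. Since $d$ is smooth, differentiating the output twice gives
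$$\ddot y=F(t,x,\varepsilon')-G(t,x,\varepsilon')\,w,$$
with smooth $F$ and $G$, where $G(t,x,0)=G(x)>0$. Let $x$ solve (4) with input $w=\Lambda w_j+b$, where
$$\Lambda=\frac{G(t,x_j,0)}{G(t,x,\varepsilon')},\qquad b=\frac{F(t,x,\varepsilon')-F(t,x_j,0)}{G(t,x,\varepsilon')}. \tag{20}$$
Near $x_j$, this differential equation is Lipschitz in $(x,\varepsilon')$ uniformly in $j$, and $x_j$ solves it when $\varepsilon'=0$. By Gronwall's inequality, $x$ exists on $[0,T_j+t_1]$ and $x-x_j=O(\varepsilon_j)$. The equation then gives $\dot x-\dot x_j=O(\varepsilon_j)$.

Both $\Lambda-1$ and $b$ are smooth functions of $(t,x_j,x-x_j,\varepsilon')$ that vanish when the last two arguments do. So they and their time derivatives are $O(\varepsilon_j)$. With $a=\Lambda a_j$, for large $j$,
$$|a-\lambda|+|b|\le\beta-\sqrt{\varepsilon_j}+O(\varepsilon_j)\le\beta,\qquad |\dot a|,|\dot b|\le M.$$
After constant continuation of $a$ and $b$, the triple $(a,b,d)$ is admissible.

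By (20), $\ddot y=\ddot y_j$ almost everywhere. The two solutions agree near $t=0$, so $y=y_j$. The causal law $\pi_j$ answers this output with $u_j$, and $w=au_j+b$. Thus $x$ is exactly the flight of $\pi_j$ for $(a,b,d)$.

Apply Lemma 2 about $R_j$. Here $e=0$ and $z(T_j)=-\varepsilon'q_d\varphi(T_j)+O(\varepsilon_j^2)$. The two signs of $\varepsilon'$ give the terminal values
$$\Phi(R_j)\pm\varepsilon_jL_{R_j}(\varphi)+O(\varepsilon_j^2),$$
both of which lie in $S(\pi_j,\Phi)$. Let $j\to\infty$ and take the supremum over $\varphi$, using Lemma 3. ∎

**Remark 2.** The disturbances in this proof are smooth, with derivatives of size $O(\varepsilon)$. The lower bound therefore persists if the first two derivatives of the drag error are bounded by fixed positive constants, as assumed in [5].

When the state is measured, the limiting disturbances are those that arrive too late to be corrected.

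**Theorem 3.**

*(i) Let $\varepsilon_j\to0$, and let $\pi_j$ be a safe state law for $\varepsilon_j$. There are a subsequence and a reference $R$ such that, for every smooth $\Phi$,*
$$\operatorname{dist}\big(\Phi(R),S(\pi_j,\Phi)\big)\to0,\qquad\liminf_j\frac{\operatorname{diam}S(\pi_j,\Phi)}{2\varepsilon_j^2}\ge C_2(R,\Phi).$$

*(ii) Let $R$ be a strict reference with Lipschitz input, let $\Phi$ satisfy $B\ne0$, and let $\delta>0$. For all small $\varepsilon$, some safe state law has all terminal values of $\Phi$ within $(C_2(R,\Phi)+\delta)\varepsilon^2$ of $\Phi(R)$.*

*Proof.* Consider a reference $R$ with terminal point $x_T$. For $x$ near $x_T$, follow (4) with $w=0$ and $d=0$ to the surface $\psi=0$. Let $\tau(x)$ be the signed time taken, and let $Z(x)$ be the resulting value of $\Phi-\Phi(R)$. Both are smooth by transversality.

On the surface, $\tau=\tau_\gamma=Z_\gamma=0$, and $Z_\xi(x_T)=\ell$. Along this flow $\dot\tau=-1$, and the adjoint equation gives $\frac{d}{dt}Z_\gamma=-\ell f_\gamma$ at $x_T$. Hence $Z_\gamma=\tau\,(\ell f_\gamma+O(\varrho))$ within distance $\varrho$ of $x_T$. Along any admissible solution in that ball,
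$$\dot Z=Z_\xi[f(x,d)-f(x,0)]+Z_\gamma[f_0(x,d)-f_0(x,0)+g_0(x,d)w],$$
and $\dot\tau=-1+O(\varrho+\varepsilon)$. Taking $\tau\geq0$ as the independent variable gives
$$-\frac{dZ}{d\tau}=\ell f_d\,d+B\tau w+O\big((\varrho+\varepsilon)(\varepsilon+\tau)\big). \tag{21}$$

(i) Run $\pi_j$ with $a\equiv\bar w$, $b=0$ and $d=0$. Lemma 3 gives a limit reference $R$ and the first claim. Fix $\tau_0>0$ and $\bar d\in\mathcal D$ with $\ell f_d\bar d=A$. Switch on $d=\pm\varepsilon_j\bar d$ just after the instant, near its terminal time, at which this flight has $\tau=\tau_0\varepsilon_j$.

By causality, the two resulting flights agree up to that instant. Afterwards both have $|w|\le\bar w$ and stay within $o(1)$ of $x_T$ until they end. By (21), their terminal values differ by at least
$$2\big(A\tau_0-\tfrac12\bar w|B|\tau_0^2-o(1)\big)\varepsilon_j^2 .$$
Take the supremum over $\tau_0$.

(ii) Choose $A'>A$ and $B'$ with
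$$|B|\,\|w^*\|_\infty<B'<|B|\bar w,\qquad \frac{A'^2}{2B'}<C_2+\delta.$$
Use (10)–(11) until time $T-t_0$, and then $u=-\operatorname{sat}(BZ/\varepsilon^3)$, with $Z$ extended smoothly to $\mathcal O$. We take $t_0$ small and fixed, and then $\varepsilon$ small.

By (18) and $\dot\tau\le-\frac12$, the last phase lasts $O(t_0)$ and stays within $O(t_0)$ of $x_T$. So the law is safe. Whenever $|BZ|\ge\varepsilon^3$ the command is saturated, and (21) gives
$$-\frac{d|Z|}{d\tau}\le A'\varepsilon-B'\tau. \tag{22}$$

At time $T-t_0$, the reference has $\tau=t_0+O(t_0^2)$ and, by (21), $|Z|\le\frac12|B|\|w^*\|_\infty\tau^2+O(t_0^3)$. By (18), every flight then satisfies $|Z|+A'\varepsilon\tau<\frac12B'\tau^2$ at that time. If (22) held throughout the last phase, it would force $|Z|<0$ at the end. So there is a last instant, say $\tau=\tau_1\ge0$, at which $|BZ|\le\varepsilon^3$. Integrating (22) from there bounds the terminal value of $|Z|$ by
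$$\frac{\varepsilon^3}{|B|}+A'\varepsilon\tau_1-\tfrac12B'\tau_1^2\le\frac{\varepsilon^3}{|B|}+\frac{A'^2}{2B'}\varepsilon^2\le(C_2+\delta)\varepsilon^2. \qquad ∎$$

**Remark 3.** A formula based on linearization fails for relative degree three, and also for relative degree two without the Lipschitz bound in (3). Take $\xi_1^{(m)}=w$, $\dot s=(\xi_1^{(m-1)})^2$ and $y=\xi_1+d$ with $|d|\le\varepsilon$. Start from zero, stop at $t=1$, and let $\Phi=s$. The only reference with $s(1)=0$ is rest, where the linearization of $s$ vanishes.

Let $\phi$ be $\varepsilon\sin\Omega t$ times a cutoff that vanishes near $0$. Under any output law, the flights with $a=\lambda$, $b=\pm\phi^{(m)}$ and $d=\mp\phi$ have the same output as the flight with $b=d=0$. One of them has $s(1)\ge\int_0^1(\phi^{(m-1)})^2dt$, which is of order $\varepsilon^2\Omega^{2m-2}$. For $m=3$, a small multiple of $\varepsilon^{-1/4}$ is an admissible $\Omega$. For $m=2$ without the Lipschitz bound, a small multiple of $\varepsilon^{-1/2}$ is. In both cases the error is at least of order $\varepsilon$.

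## 5. Landing Accuracy Results

Return to (1)–(3) on $\mathcal O=\{r>0,\ v>0,\ |\gamma|<\pi/2\}$. The flight ends when the true speed reaches $v_f$, and the target range is $s_f$. This is the plant (4) with
$$\xi=(r,E,s),\quad E=\frac{v^2}{2}-\frac\mu r,\quad d=(\eta,n),\quad \mathcal D=[-1,1]\times[-\nu,\nu],\quad \psi=v-v_f,\quad \Phi=s-s_f .$$
With $D$ at its nominal value, put
$$H=\Big(\frac1{h_s}+\frac{2g}{v^2}\Big)^{-1},\qquad J=\frac{r_0}{r\cos\gamma},\qquad N=D+g\sin\gamma .$$
Then
$$f=\Big(v\sin\gamma,\,-Dv,\,\frac{r_0v\cos\gamma}{r}\Big),\qquad q_\xi=\Big(-\frac1H,\,\frac{2}{v^2},\,0\Big),\qquad g_0=\frac Dv.$$
Thus $G=D\cos\gamma/H>0$, and Assumption 1 only asks that $N>0$ on $K\cap\{v=v_f\}$.

Let $V_{\rm drag}(\varepsilon)$ and $V_{\rm state}(\varepsilon)$ be the infima of the worst-case miss $|s(T)-s_f|$ over safe output laws and safe state laws. For $i=1,2$, let $\Gamma_i$ be the infimum of $C_i$ over references with $s(T)=s_f$. Let $\bar\Gamma_i$ be the infimum over those that are strict. The infimum of the empty set is $+\infty$.

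**Theorem 4.** *Consider (1)–(3) with $N>0$ on $K\cap\{v=v_f\}$.*

*(i) The optimal errors satisfy*
$$\Gamma_1\le\liminf_{\varepsilon\to0}\frac{V_{\rm drag}}{\varepsilon}\le\limsup_{\varepsilon\to0}\frac{V_{\rm drag}}{\varepsilon}\le\bar\Gamma_1,\qquad
\Gamma_2\le\liminf_{\varepsilon\to0}\frac{V_{\rm state}}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\frac{V_{\rm state}}{\varepsilon^2}\le\bar\Gamma_2 .$$
*The bound $\bar\Gamma_1$ holds even if only the drag-tracking laws (10)–(11) are allowed.*

*(ii) Along a reference,*
$$C_1=(1+\nu)|k_T|+\int_0^T\big(|\kappa|+\nu|\kappa-Dvp_E|\big)dt,\qquad
C_2=\frac{r_0Dv^2\cos^2\gamma}{2\bar w\,rN\,|g+D\sin\gamma|}\bigg|_{T}, \tag{23}$$
*where*
$$\kappa=\frac Hv\Big[J\Big(2g-\frac{wD}{\cos\gamma}\Big)-gDp_E\Big],\qquad \dot p_E=\frac{Dp_E-J}{v}+\frac{2\kappa}{v^2}, \tag{24}$$
$$k_T=\frac{HJ(g+D\sin\gamma)}{N}\bigg|_T,\qquad p_E(T)=\Big(\frac{J\cos^2\gamma}{N}-\frac{2k_T}{v^2}\Big)\bigg|_T. \tag{25}$$

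*(iii) Generically $\Gamma_i=\bar\Gamma_i$, in the following sense. Take any one-parameter family of such problems, with the same dynamics, initial state and target, in which $\bar w$ and $T_{\max}$ increase strictly and each corridor lies in the interior of all later ones. For all but countably many members,*
$$V_{\rm drag}(\varepsilon)/\varepsilon\to\Gamma_1,\qquad V_{\rm state}(\varepsilon)/\varepsilon^2\to\Gamma_2 .$$

*(iv) Always $\Gamma_2>0$. Also $\Gamma_1>0$ if $\nu>0$, or if $\bar wD<g\cos\gamma$ on $K\cap\{v=v_f\}$.*

*Proof.* We begin with (ii). Since $\psi_\xi=(-g/v,1/v,0)$ and $\psi_\xi f=-N$,
$$\ell=\Big(-\frac{gJ\cos^2\gamma}{N},\ \frac{J\cos^2\gamma}{N},\ 1\Big),\qquad \ell f_\gamma=-\frac{r_0v(g+D\sin\gamma)}{rN},\qquad A=\frac{r_0Dv\cos\gamma}{rN}.$$
This gives (25) and $C_2$.

Write $p=(p_r,p_E,1)$ and define $\kappa=k+Dvp_E$. By (7), $p_r=(r_0/r)\tan\gamma$. The $E$-component of (6) is then the second equation of (24), and the $r$-component is
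$$\dot p_r=\frac gv(J-Dp_E)+\frac{r_0v\cos\gamma}{r^2}-\frac\kappa H .$$
Differentiating $p_r$ directly along (1) gives
$$\dot p_r=\frac Jv\Big(\frac{wD}{\cos\gamma}-g\Big)+\frac{r_0v\cos\gamma}{r^2}.$$
Comparing the two yields the first equation of (24). Finally, $pf_d-kq_d=-(\kappa,\ \kappa-Dvp_E)$ and $|q_d|_*=1+\nu$, which gives $C_1$.

(i) Suppose a lower limit is finite, and choose nearly optimal laws along a sequence that realizes it. Their misses tend to zero, so the reference given by Theorem 2 or Theorem 3(i) has $s(T)=s_f$. The worst miss is at least half the diameter of $S$. This proves the lower bounds.

Theorems 1 and 3(ii) give the upper bounds with the infima restricted to Lipschitz inputs. To remove the restriction, let $R$ be a strict reference with input $w^*$ and $s(T)=s_f$. Let $\Psi(w)$ be the signed miss for the input $w$ with $d=0$. On bounded inputs near $w^*$, it is continuous in $L^1$. Its derivative at $w^*$ in a direction $\phi$ is $\int_0^T\varpi_\gamma g_0\phi\,dt$, where $(\varpi_\xi,\varpi_\gamma)$ is the usual adjoint with terminal value $(\ell,0)$.

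Suppose $\varpi_\gamma\equiv0$. The adjoint equations become $\dot\varpi_\xi=-\varpi_\xi f_\xi$ and $\varpi_\xi f_\gamma=0$. Differentiating the latter shows that $\varpi_\xi$ solves (6) with $k=0$ and $k_T=0$. Then $\kappa=Dvp_E$, and (24) expresses $w^*$ as a smooth function of $(x^*,p_E)$. So $w^*$ is already Lipschitz.

Otherwise, choose a smooth $\phi$ with nonzero derivative. For small $\varrho>0$, the values $\Psi(w^*\pm\varrho\phi)$ have opposite signs. This remains true when $w^*$ is replaced by a sufficiently fine mollification $\tilde w$. Hence $\Psi(\tilde w+\varrho'\phi)=0$ for some $|\varrho'|\le\varrho$. As $\varrho\to0$, we obtain strict references that reach the target and whose smooth inputs converge to $w^*$ in $L^1$. Their constants converge to those of $R$, by Lemma 3 and (23).

(iii) Let $\vartheta$ be the parameter. A reference for $\vartheta'<\vartheta$ is a strict reference for $\vartheta$. Therefore
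$$\Gamma_i(\vartheta)\le\bar\Gamma_i(\vartheta)\le\Gamma_i(\vartheta').$$
The monotone function $\Gamma_i$, with values in $[0,\infty]$, has at most countably many discontinuities. At every other interior parameter value, $\Gamma_i=\bar\Gamma_i$.

(iv) The claim for $\Gamma_2$ follows from (23) and compactness of $K$. By Lemma 3, the references that reach the target form a sequentially compact set, on which $C_1$ is lower semicontinuous. So it suffices to exclude $C_1=0$.

If $C_1=0$, then $k_T=0$ and $\kappa=0$ almost everywhere. At $T$ this gives $g=-D\sin\gamma$, hence $N=D\cos^2\gamma$ and $Dp_E=J\neq0$. If $\nu>0$, the last term of $C_1$ is then positive, a contradiction. In the other case, $\kappa=0$ forces $wD\to g\cos\gamma$ as $t\to T$. This contradicts $|w|\le\bar w$ and $\bar wD<g\cos\gamma$. ∎

**Remark 4.** The constants do not depend on $M$, and the lift uncertainty and the saturation enter only through $\bar w$. For a generic mission, leading-order optimization over all drag-only feedback laws thus reduces to one open-loop problem: minimize $C_1$ in (23) over references that reach the target.

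**Remark 5.** For the terminal altitude, $\Phi=r$, formula (5) gives $k_T=-HD/N$. If $\gamma\le0$ on $K\cap\{v=v_f\}$, then $|k_T|\ge H$. By Theorem 2, the half-width of the altitude dispersion of safe drag-only laws is at least $((1+\nu)H_{\min}-o(1))\varepsilon$, where $H_{\min}$ is the least value of $H$ on that set. With the Mars deployment speed $v_f=503$ m/s of [5] and the typical values $g=3.7$ m/s² and $h_s=9.35$ km, one finds $H\approx7.3$ km. To first order, each percent of drag uncertainty costs at least about 73 m of deployment altitude accuracy.

## 6. Conclusions

For the longitudinal entry model with a known initial state and Lipschitz lift errors, we have found the best worst-case downrange accuracy of generic missions to leading order in the drag uncertainty. If only drag is measured, tracking a well-chosen fixed profile with integral action is asymptotically as good as any causal law. Whenever $\Gamma_1>0$ and $\bar\Gamma_2<\infty$, measuring the state reduces the error from order at least $\varepsilon$ to order $\varepsilon^2$.

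The results are asymptotic. The admissible range of $\varepsilon$ has not been estimated, and it depends on the margins and on the smallest drag along the reference. Initial dispersions, bank-rate limits and lateral guidance are not treated.

## Appendix: The Proof of Lemma 1

The norm of Definition 1 is submultiplicative, and it bounds the modulus on the closed right half-plane. For $\alpha>0$, we have $\|\alpha/(\varsigma+\alpha)\|=1$ and $\|\varsigma/(\varsigma+\alpha)\|=2$.

Put $U=1/(1+\theta\varsigma)$ and $W=\varsigma/(\varsigma+\theta)$, so that $\|U\|=1$ and $\|W\|=2$. Define $Q$ by
$$\frac{\chi_c}{(\varsigma+c)(1+\theta\varsigma)^2(\varsigma+\theta)^2}=\frac{\varsigma W^2+cU^2}{\varsigma+c}=1-Q.$$
Since $1-U=\theta\varsigma U$ and $\varsigma(1-W)=\theta W$,
$$Q=\theta c\,\frac{\varsigma}{\varsigma+c}\,U(1+U)+\frac\theta c\,\frac{c}{\varsigma+c}\,W(1+W).$$
Hence $\|Q\|\le4\theta c+6\theta/c=\Theta<1$. So $1-Q$ has no zero in the closed right half-plane, and $\chi_c$ is Hurwitz. Finally,
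$$\mathcal T_c=\frac{c}{\varsigma+c}\,U^2\sum_{i\ge0}Q^i,$$
which gives $\|h_c\|_{L^1}\le(1-\Theta)^{-1}$. ∎
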